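\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\tE}{\widetilde{E}}
\newcommand{\tP}{\widetilde{P}}
\newcommand{\tV}{\widetilde{\operatorname{Var}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{On sharp relations between the stationarity and moment criteria of Gaussian periodic $GARCH$ processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The strict stationarity of a periodic $GARCH$ process ($PGARCH$) is decided by a top Lyapunov exponent $\gamma_L$, and the existence of its moments of order $2m$ by the spectral radius $\rho_m$ of an expected Kronecker power. We determine, up to its boundary, the set of values that finitely many of these criteria can take jointly. The period and the orders are arbitrary, $\rho_1>0$, and the innovations are Gaussian or follow a heavier-tailed generalized error distribution. The numbers $\gamma_L,\log\rho_1,\frac12\log\rho_2,\ldots$ are always a nondecreasing convex function of the same numbers for the $ARCH(1)$ model, and every finite, strictly increasing and strictly convex configuration occurs. In the Gaussian case this gives the lower bound $\gamma_L\geq\log\rho_1-c\log(\rho_2/\rho_1^2)$ with the best constant $c=1.156\ldots$, as well as optimal moment conditions in terms of two given radii. The proof rests on a new convexity inequality for functions of independent gamma variables of shape at least $1/2$.

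\medskip
\noindent\textbf{AMS Subject Classification.} Primary 62M10; Secondary 60E15, 60B20.
\end{abstract}

\section{Introduction}

Let $(x_t)_{t\in\mathbb Z}$ follow the $PGARCH(p,q)$ model of Bollerslev and Ghysels (1996),
\begin{equation}\label{model}
x_t=\varepsilon_t\sqrt{h_t},\qquad
h_t=\alpha_0(t)+\sum_{i=1}^{p}\alpha_i(t)x_{t-i}^2+\sum_{j=1}^{q}\beta_j(t)h_{t-j}.
\end{equation}
The coefficients $\alpha_0(t)>0$, $\alpha_i(t)\geq0$ and $\beta_j(t)\geq0$ have period $s\geq1$ in $t$. The innovations $\varepsilon_t$ are independent and identically distributed (i.i.d.) with mean $0$ and variance $1$. We write $\eta_t=\varepsilon_t^2$, and $\eta$ for a generic copy.

Two kinds of criteria are attached to the matrices $\phi_1,\ldots,\phi_s$ of the state-space form of \eqref{model}. A periodically stationary solution exists if and only if the top Lyapunov exponent $\gamma_L$ of their product is negative. It has finite moments of order $2m$ if and only if
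\begin{equation}\label{rho}
\rho_m:=\rho\left(E\{\phi_s^{\otimes m}\}\cdots E\{\phi_1^{\otimes m}\}\right)<1 .
\end{equation}
For these results see Bibi and Aknouche (2007), Aknouche and Bentarzi (2008) and Aknouche and Bibi (2009). The case $s=1$ goes back to Bougerol and Picard (1992) and Ling and McAleer (2002). Bibi and Aknouche (2007) point out that $\gamma_L$ is hard to evaluate. They turn to the explicit radii \eqref{rho}, using the bound $\gamma_L\leq\log\rho_1$ (see Kesten and Spitzer, 1984). We ask how far this approach can be taken. What exactly do the radii say about $\gamma_L$, about each other, and about moments of other orders?

The standard answer is Lyapunov's moment inequality. It gives $\rho_m\geq\rho_1^m(\rho_2/\rho_1^2)^{m-1}$, and it gives no lower bound for $\gamma_L$. The lower bounds of Key (1990) and Protasov and Jungers (2013) for nonnegative random matrices, and the numerical methods of Laurini, Fearnhead and Tawn (2019) for $GARCH(p,q)$ models, use the whole distribution of the matrices. We prove that for Gaussian innovations, whatever the period and the orders, every model with $\rho_1>0$ satisfies
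\begin{equation}\label{intro}
\gamma_L\geq\log\rho_1-\frac{\gamma_E+\log2}{\log3}\,\log\frac{\rho_2}{\rho_1^2},
\qquad
\frac{\rho_m}{\rho_1^m}\geq\left(\frac{\rho_2}{\rho_1^2}\right)^{\log((2m-1)!!)/\log3},
\end{equation}
where $\gamma_E$ is Euler's constant. Both are equalities for $ARCH(1)$, and to our knowledge both are new even for $s=1$. They are instances of one convexity property (Theorem \ref{Tconvex}). Periodic examples show that, apart from boundary cases, this property and monotonicity are the only restrictions on the criteria (Theorem \ref{Trange}).

The closest earlier result is due to Chen (2023), and is related to work of Auffinger and Chen (2015) and Paouris and Valettas (2018). It states that $r^{-1}\log Ee^{rF(X)}$ is convex in $r$ when $X$ is a Gaussian vector and $F$ is convex with finite exponential moments. This would cover log-normal $\eta$, with the constant $1/2$ in the first inequality of \eqref{intro}. It does not cover Gaussian $\varepsilon_t$, for which that conclusion already fails in the $ARCH(1)$ model. From Chen's proof we take the idea of rescaling an optimal change of measure and then using the convexity of $F$. We replace his Brownian control by a triangular map, in the manner of Knothe (1957), acting on exponential variables. The sharp constants come from a submartingale inequality for the hazard rates of these variables.

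Section 2 introduces the moment exponents. Section 3 proves the convexity inequality for gamma variables, and Section 4 deduces the joint range of the criteria. The resulting conditions for stationarity and for moments are given in Section 5. Section 6 treats other innovation laws, and Section 7 concludes.

The following notation is used. For a vector or a matrix, $\|\cdot\|$ is the sum of the absolute values of the entries, a submultiplicative norm. The spectral radius is $\rho(\cdot)$, the Kronecker product is $\otimes$, and $z^+=\max(z,0)$. For a random variable $X\geq0$ we put $\|X\|_r=(EX^r)^{1/r}$ if $r>0$, and $\|X\|_0=\exp E\log X$.

\section{The Markovian representation and the moment exponents}

Since zero coefficients are allowed, we take $p,q\geq1$ and put $d=p+q$. The vector $\underline y_t=(x_t^2,\ldots,x_{t-p+1}^2,h_t,\ldots,h_{t-q+1})'$ satisfies
\begin{equation}\label{sre}
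\underline y_t=\phi_t\,\underline y_{t-1}+\alpha_0(t)(\eta_te_1+e_{p+1}),
\end{equation}
where $e_1,\ldots,e_d$ is the canonical basis. Row $p+1$ of $\phi_t$ is $(\alpha_1(t),\ldots,\alpha_p(t),\beta_1(t),\ldots,\beta_q(t))$, and row $1$ is this row multiplied by $\eta_t$. Every other row $i$ equals $e_{i-1}'$. The matrices $\Phi_n=\phi_{ns}\cdots\phi_{(n-1)s+1}$ are i.i.d. We set $Z_n=\|\Phi_n\cdots\Phi_1\|$. This is a \emph{multiaffine} polynomial in $\eta_1,\ldots,\eta_{ns}$, that is, one of degree at most one in each variable, and its coefficients are nonnegative.

For $r\geq0$ with $E\eta^r<\infty$, subadditivity defines the \emph{moment exponent}
\begin{equation}\label{gamma}
\gamma_r=\lim_{n\to\infty}\frac1n\log\|Z_n\|_r=\inf_{n\geq1}\frac1n\log\|Z_n\|_r ,
\end{equation}
which is nondecreasing in $r$. For an integer $m\geq1$, nonnegativity and independence give $EZ_n^m=\|(E\Phi_1^{\otimes m})^n\|$. Hence
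\begin{equation}\label{ident}
\gamma_0=\gamma_L,\qquad \gamma_m=\frac1m\log\rho_m .
\end{equation}
If $\rho_1=0$, then $Z_n=0$ for $n\geq d$ and all the exponents equal $-\infty$. \emph{We assume throughout that $\rho_1>0$}, so that no $Z_n$ is the zero polynomial.

By a stationary solution we mean a causal, strictly periodically stationary solution of \eqref{model}. It exists if and only if $\gamma_0<0$, and it is then unique and obtained by iterating \eqref{sre} into the past (Aknouche and Bibi, 2009). The next lemma is the version of \eqref{rho} for real orders. The argument is standard.

\begin{lemma}\label{Lmom}
Let $r>0$ and $E\eta^r<\infty$. There is a stationary solution with $E|x_t|^{2r}<\infty$ for all $t$ if and only if $\gamma_r<0$.
\end{lemma}

\begin{proof}
If $\gamma_r<0$, then $\gamma_0<0$. By independence, the $r$-th moments of the terms of the series obtained by iterating \eqref{sre} decrease geometrically. The sum therefore has a finite $r$-th moment.

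Conversely, given such a solution, $\gamma_0<0$ and $E\|\underline y_0\|^r<\infty$. The variables $X_n=\|\Phi_0\cdots\Phi_{1-n}\underline y_{-ns}\|$ are bounded by $\|\underline y_0\|$ and tend to $0$ in probability, so $EX_n^r\to0$. Every coordinate of $\underline y_0$ is at least $\xi=\min_v\alpha_0(v)\min(1,\eta_0,\ldots,\eta_{1-p})$. Stationarity and independence give $EX_n^r\geq E\xi^r\,EZ_n^r$, with $E\xi^r>0$. Thus $EZ_n^r<1$ for some $n$, and $\gamma_r<0$ by \eqref{gamma}.
\end{proof}

The sharp results use the following condition on the innovations.

\medskip
\noindent\textbf{[G]} $\eta$ is distributed as $G^\tau/EG^\tau$, where $\tau>0$ and $G$ has the gamma law of shape $k\geq1/2$.
\medskip

\noindent Gaussian innovations correspond to $k=1/2$ and $\tau=1$. The generalized error distribution, with density proportional to $\exp(-|x/\sigma|^\nu)$ and $0<\nu\leq2$, corresponds to $k=1/\nu$ and $\tau=2/\nu$. We put
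\[
g(r)=\log\|\eta\|_r .
\]
Under [G] this function is continuous and strictly increasing on $[0,\infty)$, and $g(1)=0$. In the Gaussian case $g(0)=-\gamma_E-\log2$ and $mg(m)=\log((2m-1)!!)$.

\begin{example}\label{Earch}
In the periodic $ARCH(1)$ model, $\gamma_r=\sum_{v=1}^s\log\alpha_1(v)+s\,g(r)$ is an affine function of $g(r)$.
\end{example}

\section{A convexity inequality for gamma variables}

In this section we show that the logarithmic $L^r$ norm of a suitable function of gamma variables is a convex function of $\log\|G\|_r$. The logarithm of a gamma variable is a limit of centered sums of exponential variables, so we begin with the latter. Put
\[
\ell(a)=-\log(1-a)-a=\sum_{i\geq2}\frac{a^i}{i},\qquad 0\leq a<1 .
\]

Let $Y_1,\ldots,Y_M$ be independent exponential variables with rates $\mu_1,\ldots,\mu_M$. Let $H:\R^M\to\R$ be convex and $C^1$, with $-b\leq\partial_lH\leq0$ for all $l$ and $Ee^{H(Y)}=1$. Denote by $\tP$ the probability with density $e^{H(Y)}$, and by $\tE$ and $\tV$ the corresponding mean and variance. Set $W_0=1$ and
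\begin{equation}\label{defA}
W_l(y_1,\ldots,y_l)=Ee^{H(y_1,\ldots,y_l,Y_{l+1},\ldots,Y_M)},\qquad
A_l(y_1,\ldots,y_l)=1-\frac{EW_l(y_1,\ldots,y_l+Y_l)}{W_l(y_1,\ldots,y_l)} .
\end{equation}
These functions are $C^1$. Increasing $y_l$ by $z\geq0$ multiplies $W_l$ by a factor in $[e^{-bz},1]$, so that
\begin{equation}\label{boundA}
0\leq A_l\leq\frac{b}{\mu_l+b}.
\end{equation}
Inside expectations, these functions are evaluated at $Y$ unless stated otherwise.

\begin{lemma}\label{Lhazard}
We have $\tE H=\sum_{l=1}^M\tE\,\ell(A_l)$ and $\tV H\geq\sum_{l=1}^M\tE A_l^2$.
\end{lemma}

\begin{proof}
On the positive orthant $e^H$ is bounded and $|H|$ grows at most linearly, so all the expectations below are finite. Fix $y_1,\ldots,y_{l-1}$ and omit them from the notation. Under $\tP$, the conditional density and the conditional survival function of $Y_l$ are
\begin{equation}\label{surv}
f(y)=\mu_le^{-\mu_ly}\frac{W_l(y)}{W_{l-1}},\qquad
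\bar f(y)=\int_y^\infty f(z)\,dz=\frac{(1-A_l(y))f(y)}{\mu_l}.
\end{equation}
Integrating the second formula gives $\mu_l\tE Y_l=1-\tE A_l$. Moreover, $\bar f(Y_l)$ is uniform on $(0,1)$. Hence
\[
-1=\tE\log\bar f(Y_l)=\tE\log(1-A_l)-\mu_l\tE Y_l+\tE\log(W_l/W_{l-1}),
\]
that is, $\tE\log(W_l/W_{l-1})=\tE\,\ell(A_l)$. Summing over $l$ proves the first assertion.

Let $J_l(y_1,\ldots,y_l)=\int_0^{y_l}A_l(y_1,\ldots,y_{l-1},z)\,dz$. Fubini's theorem and \eqref{surv} give
\begin{equation}\label{id1}
\mu_l\tE J_l=\tE\{A_l(1-A_l)\}.
\end{equation}
Also $\tE\{\mu_l-\partial_lH\mid Y_1,\ldots,Y_l\}=\mu_l-\partial_l\log W_l=-f'(Y_l)/f(Y_l)$. Integration by parts gives $\tE\{(\mu_l-\partial_lH)J_l\}=\tE A_l$. Subtracting \eqref{id1}, we obtain
\begin{equation}\label{id2}
-\tE\{J_l\,\partial_lH\}=\tE A_l^2 .
\end{equation}

For $0<\theta<1$, the map $y\mapsto y-\theta J(y)$ is triangular. Its $l$-th coordinate vanishes at $y_l=0$ and has derivative $1-\theta A_l\in[1-\theta,1]$ in $y_l$. It is therefore a diffeomorphism of $(0,\infty)^M$. With this change of variables,
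\[
\tE e^{\theta H}=Ee^{(1+\theta)H}
=\tE\exp\Big\{(1+\theta)H(Y-\theta J)-H(Y)+\sum_l\big[\theta\mu_lJ_l+\log(1-\theta A_l)\big]\Big\}.
\]
By convexity, $H(Y-\theta J)\geq H(Y)-\theta\sum_lJ_l\,\partial_lH(Y)$. Jensen's inequality, \eqref{id1} and \eqref{id2} now yield
\[
\log\tE e^{\theta H}\geq\theta\tE H+\sum_l\tE\big\{\theta^2A_l^2+\theta A_l+\log(1-\theta A_l)\big\}.
\]
As $\theta\downarrow0$, the left side is $\theta\tE H+\frac12\theta^2\,\tV H+O(\theta^3)$, and the right side is $\theta\tE H+\frac12\theta^2\sum_l\tE A_l^2+O(\theta^3)$. The second assertion follows.
\end{proof}

The two sums in Lemma \ref{Lhazard} must now be compared, and a term-by-term comparison would lose the sharp constant. Fix $k\geq1/2$. For $j\geq0$, $n\geq1$ and $t\geq0$, put
\[
\lambda_j=k+j,\qquad a_j(t)=\frac{t}{\lambda_j+t},\qquad \sigma_n(t)=\sum_{j=0}^{n-1}\frac1{(\lambda_j+t)^2},
\]
\[
L_n(t)=\sum_{j=0}^{n-1}\ell(a_j(t)),\qquad Q_n(t)=\sum_{j=0}^{n-1}a_j(t)^2 .
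\]
Then $L_n'(t)=t\sigma_n(t)$ and $Q_n(t)=t^2\sigma_n(t)$.

\begin{lemma}\label{Lsigma}
For every $n\geq1$, the function $t\sigma_n'(t)/\sigma_n(t)$ is nonincreasing and the function $(\lambda_n+t)^2\,t\sigma_n(t)$ is nondecreasing on $(0,\infty)$.
\end{lemma}

\begin{proof}
Let $\delta=k-1/2\geq0$ and $u(y)=(y/2)/\sinh(y/2)$. Summing a geometric progression, we get
\[
\sigma_n(t)=\int_0^\infty e^{-ty}\omega(y)\,dy,\qquad \omega(y)=u(y)e^{-\delta y}(1-e^{-ny}).
\]
The function $\zeta(y)=-u'(y)/u(y)=\frac12\coth(y/2)-1/y$ increases from $0$ to $1/2$, since $\zeta'(y)=y^{-2}-(2\sinh(y/2))^{-2}>0$. Consequently
\[
\frac{y\omega'(y)}{\omega(y)}=-y\zeta(y)-\delta y+\frac{ny}{e^{ny}-1}
\]
is decreasing, and $(w,z)\mapsto\exp(-e^{w+z})\,\omega(e^z)e^z$ is log-concave on $\R^2$. Marginals of log-concave functions are log-concave (Pr\'ekopa, 1973). So $w\mapsto\sigma_n(e^w)$ is log-concave, which is the first assertion.

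Next, the function
\[
\chi(y)=\omega'(y)+(n+\delta)\omega(y)=u(y)e^{-\delta y}\big\{n-\zeta(y)(1-e^{-ny})\big\}
\]
is positive and decreasing. Put $x=n+\delta+t$. Since $\omega(0)=0$, integration by parts gives
\[
x\,t\sigma_n(t)=t\int_0^\infty e^{-ty}\chi(y)\,dy=\int_0^\infty e^{-y}\chi(y/t)\,dy,
\]
which is nondecreasing in $t$. It remains to multiply by $(\lambda_n+t)^2/x=(x+\frac12)^2/x$, which is increasing because $x\geq1$.
\end{proof}

\begin{lemma}\label{Lsub}
Let $b>0$, and let $T_0,\ldots,T_{N-1}$ be random variables in $[0,b]$, adapted to a filtration $(\F_j)$, such that
\begin{equation}\label{sub}
E\{a_{j+1}(T_{j+1})\mid\F_j\}\geq a_{j+1}(T_j),\qquad 0\leq j\leq N-2 .
\end{equation}
Then
\[
\sum_{j=0}^{N-1}E\,a_j(T_j)^2\geq C\sum_{j=0}^{N-1}E\,\ell(a_j(T_j)),\qquad\text{where } C=\frac{Q_N(b)}{L_N(b)} .
\]
\end{lemma}

\begin{proof}
Put $\Delta_j(t)=C\ell(a_j(t))-a_j(t)^2$ and $S_n=\sum_{j<n}\Delta_j=CL_n-Q_n$. We use three properties of $S_n^+$, $n\geq1$.

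(a) \emph{$S_n^+(t)$ is a nondecreasing convex function of $a_n(t)$.} Indeed,
\[
\frac{S_n'(t)}{a_n'(t)}=\frac{(\lambda_n+t)^2\,t\sigma_n(t)}{\lambda_n}\left\{C-2-\frac{t\sigma_n'(t)}{\sigma_n(t)}\right\}.
\]
By Lemma \ref{Lsigma} both factors are nondecreasing, and the first is positive. Hence there is $t_0\in[0,\infty]$ such that this derivative is negative before $t_0$, and nonnegative and nondecreasing after $t_0$. As $S_n(0)=0$, we have $S_n\leq0$ up to $t_0$. If $t_0=\infty$, then $S_n^+=0$. Otherwise $S_n^+$ is the positive part of $S_n(\max(t,t_0))$, which is nondecreasing and convex in $a_n(t)$.

(b) \emph{$S_N^+=0$ on $[0,b]$.} This follows from (a) and $S_N(b)=0$.

(c) \emph{$S_n^++\Delta_n\leq S_{n+1}^+$.} Where $S_n\geq0$, the left side equals $S_{n+1}$. Where $S_n<0$, we have $\Delta_j<0$ for some $j<n$. Since $\ell(a)/a^2$ is increasing and $a_n\leq a_j$, we then have $\Delta_n\leq0$.

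By (a), \eqref{sub} and Jensen's inequality, $ES_n^+(T_{n-1})\leq ES_n^+(T_n)$ for $1\leq n\leq N-1$. Starting from $\Delta_0\leq S_1^+$ and using (c), we obtain by induction
\[
\sum_{j=0}^{n}E\Delta_j(T_j)\leq ES_{n+1}^+(T_n),\qquad 0\leq n\leq N-1 .
\]
For $n=N-1$ the right side vanishes by (b).
\end{proof}

We can now prove the main result of this section.

\begin{theorem}\label{Tgamma}
Let $G,G_1,\ldots,G_n$ be i.i.d. gamma variables of shape $k\geq1/2$. Let $F:\R^n\to\R$ be convex and $C^1$, with $0\leq\partial_iF\leq1$ for all $i$, and put $Z=\exp F(\log G_1,\ldots,\log G_n)$. Then, for $r\geq0$, $\log\|Z\|_r$ is a convex function of $\log\|G\|_r$, with slopes in $[0,n]$.
\end{theorem}

\begin{proof}
We may take the scale parameter equal to one. Fix $N\geq1$. Let $Y_{ij}$, $1\leq i\leq n$, $0\leq j<N$, be independent exponential variables, $Y_{ij}$ having rate $\lambda_j$. Put $U_i=\log N-\sum_jY_{ij}$. We first prove the statement with $U_i$ in place of $\log G_i$.

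\emph{Step 1: reduction to a variance bound.} Let
\[
K(r)=\log Ee^{rF(U)},\qquad K_0(r)=\log Ee^{rU_1}=r\log N-\sum_{j<N}\log(1+r/\lambda_j),
\]
and let $I(r)=rK'(r)-K(r)$. Then $(K(r)/r)'=I(r)/r^2$ and $(K_0(r)/r)'=L_N(r)/r^2$. We must therefore show that $I/L_N$ is nondecreasing on $(0,\infty)$, with values in $[0,n]$. Since $rI'(r)=r^2K''(r)$ and $rL_N'(r)=Q_N(r)$, it suffices to prove, for each $b>0$, that
\begin{equation}\label{goal}
0\leq I(b)\leq nL_N(b),\qquad b^2K''(b)\geq\frac{Q_N(b)}{L_N(b)}\,I(b).
\end{equation}
Order the pairs $(i,j)$ lexicographically, and let $\F_{ij}$ be generated by the variables up to and including $Y_{ij}$. The function $H=bF(U)-K(b)$ of the $Y_{ij}$ satisfies the assumptions of Lemma \ref{Lhazard}. By \eqref{boundA}, $A_{ij}=a_j(T_{ij})$ for an $\F_{ij}$-measurable $T_{ij}\in[0,b]$. Thus
\begin{equation}\label{two}
I(b)=\tE H=\sum_{i,j}\tE\,\ell(a_j(T_{ij})),\qquad
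b^2K''(b)=\tV H\geq\sum_{i,j}\tE\,a_j(T_{ij})^2 .
\end{equation}
The first part of \eqref{goal} follows. The second follows from Lemma \ref{Lsub}, applied for each $i$, once \eqref{sub} is verified under $\tP$.

\emph{Step 2: the submartingale inequality.} Fix $i$ and $j\leq N-2$, and condition on $\F_{ij}$. Write $y=Y_{ij}$ and $T=T_{ij}$, and omit the earlier variables. The function $H$ depends on $y_{ij}$ and $y_{i,j+1}$ only through their sum. Hence $W_{i,j+1}=R(y_{ij}+y_{i,j+1})$ for some function $R$, and $W_{ij}(y)=ER(y+Y')$. Here and below, $Y'$ and $Y''$ are independent exponential variables of rate $\lambda_{j+1}$. Put $w(z)=W_{ij}(y+z)/W_{ij}(y)$. By \eqref{defA} and \eqref{surv},
\begin{align}
1-a_j(T)&=\lambda_j\int_0^\infty e^{-\lambda_jz}w(z)\,dz,\label{lap1}\\
\tE\{1-A_{i,j+1}\mid\F_{ij}\}&=\frac{ER(y+Y'+Y'')}{W_{ij}(y)}=\lambda_{j+1}\int_0^\infty e^{-\lambda_{j+1}z}w(z)\,dz.\label{lap2}
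\end{align}
Equation \eqref{lap1} says that $\int_0^\infty e^{-\lambda_jz}(w(z)-e^{-Tz})\,dz=0$. By H\"older's inequality and the convexity of $H$, the function $\log w(z)+Tz$ is convex, and it vanishes at $0$. So there is $z_0\in[0,\infty]$ such that $w(z)-e^{-Tz}$ is nonpositive before $z_0$ and nonnegative after $z_0$. It follows that
\[
\int_0^\infty e^{-\lambda_{j+1}z}(w(z)-e^{-Tz})\,dz
=\int_0^\infty e^{-\lambda_jz}(e^{-z}-e^{-z_0})(w(z)-e^{-Tz})\,dz\leq0 .
\]
Thus \eqref{lap2} is at most $1-a_{j+1}(T)$. This is \eqref{sub}, and \eqref{goal} is proved.

\emph{Step 3: passage to the limit.} For every $r>-k$, as $N\to\infty$,
\[
Ee^{rU_1}=N^r\,\frac{\Gamma(k+N)\Gamma(k+r)}{\Gamma(k+N+r)\Gamma(k)}\longrightarrow\frac{\Gamma(k+r)}{\Gamma(k)}=EG^r .
\]
So $U$ converges in law to $(\log G_1,\ldots,\log G_n)$. The bound $F(u)\leq F(0)+\sum_iu_i^+$ gives uniform integrability, whence $Ee^{rF(U)}\to EZ^r$ for all $r>0$. The ordering of the chord slopes, and their bounds $0$ and $n$, pass to the limit. They extend to $r=0$ by continuity.
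\end{proof}

\begin{remark}
The shape $k=1/2$ of a squared Gaussian variable is the exact threshold in Theorem \ref{Tgamma}. Take $n=1$ and $F(u)=u/2$. The slope is then $L(r/2)/L(r)$, where by Stirling's formula
\[
L(r)=r\frac{\Gamma'(k+r)}{\Gamma(k+r)}-\log\frac{\Gamma(k+r)}{\Gamma(k)}=r+\Big(\frac12-k\Big)\log r+O(1).
\]
For $k<1/2$ this slope eventually exceeds its limit $1/2$, so it is not nondecreasing.
\end{remark}

\section{The joint range of the criteria}

We first apply Theorem \ref{Tgamma} to the model, and then construct periodic examples which prove the converse.

\begin{theorem}\label{Tconvex}
Under \textup{[G]}, every $PGARCH(p,q)$ model of period $s$ with $\rho_1>0$ satisfies
\[
\gamma_r=f(g(r)),\qquad r\geq0,
\]
for a finite convex function $f$ with slopes in $[0,s]$.
\end{theorem}

\begin{proof}
Write $\eta_t=G_t^\tau/EG^\tau$ and regard $F=\tau^{-1}\log Z_n$ as a function of $u_t=\log G_t$, $1\leq t\leq ns$. It has the form
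\[
F(u)=\frac1\tau\log\sum_{S\subset\{1,\ldots,ns\}}c_S\exp\Big(\tau\sum_{t\in S}u_t\Big),
\]
with coefficients $c_S\geq0$ which are not all zero. So $F$ is smooth and convex, and $0\leq\partial_tF\leq1$. We have $\log\|Z_n\|_r=\tau\log\|e^F\|_{\tau r}$ and $g(r)=\tau\log\|G\|_{\tau r}-\log EG^\tau$. By Theorem \ref{Tgamma}, $n^{-1}\log\|Z_n\|_r$ is a convex function of $g(r)$ with slopes in $[0,s]$. Let $n\to\infty$. The limit is finite at $r=1$, hence everywhere, and it has the same properties.
\end{proof}

\begin{lemma}\label{Lconstr}
Assume \textup{[G]}. Let $c_1,\ldots,c_M$ be real numbers and let $\theta_1,\ldots,\theta_M$ be positive rational numbers. There is a periodic $ARCH$ model such that
\[
\gamma_r=\max_{1\leq i\leq M}\{c_i+\theta_ig(r)\}\qquad\text{for all } r\geq0 .
\]
\end{lemma}

\begin{proof}
Write $\theta_i=u_i/w_i$ with integers $u_i\geq1$ and $w_i\geq2$. Let $s=\sum_iu_i$, and divide the seasons $1,\ldots,s$ into consecutive blocks of lengths $u_1,\ldots,u_M$. Put $p_i=w_is-u_i+1$ and define
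\[
h_t=\begin{cases}
1+e^{c_iw_i}\,x_{t-p_i}^2&\text{if the season of $t$ is the first of block $i$,}\\
1+x_{t-1}^2&\text{otherwise.}
\end{cases}
\]
In the first case, $t-p_i$ falls in the last season of the same block, $w_i$ periods earlier. We take $p=\max_ip_i$, $q=1$ and $\beta_1=0$. Since $p>s$, every block is represented in the state vector.

Each row of each $\phi_t$ has exactly one nonzero entry, and the same is true of $\Phi_n\cdots\Phi_1$. In the row belonging to a date in block $i$, this entry is found by following the lags backwards until a date $t\leq0$ is reached. The path stays in block $i$. Each full turn takes $w_i$ periods and contributes the factor $e^{c_iw_i}$ and $u_i$ new variables $\eta_t$. The entry is thus $\exp(nc_i+O(1))$ times a product of $n\theta_i+O(1)$ distinct variables $\eta_t$, with nonrandom $O(1)$ terms.

For fixed $r>0$, the logarithm of its $L^r$ norm is $n(c_i+\theta_ig(r))+O(1)$. As $Z_n$ is the sum of $d$ such entries, the formula follows. For $r=0$, the logarithm of the entry divided by $n$ converges in $L^1$ to $c_i+\theta_ig(0)$, and $\log Z_n$ differs from the largest of these logarithms by at most $\log d$.
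\end{proof}

\begin{theorem}\label{Trange}
Fix an innovation law satisfying \textup{[G]}. Let $M\geq2$, $0\leq r_1<\cdots<r_M$ and $z_1,\ldots,z_M\in\R$, and put
\[
D_i=\frac{z_{i+1}-z_i}{g(r_{i+1})-g(r_i)},\qquad 1\leq i<M .
\]
\begin{description}
\item[1.] If some $PGARCH$ model has $\gamma_{r_i}=z_i$ for all $i$, then $0\leq D_1\leq\cdots\leq D_{M-1}$.
\item[2.] Conversely, if $0<D_1<\cdots<D_{M-1}$, then some periodic $ARCH$ model has $\gamma_{r_i}=z_i$ for all $i$.
\end{description}
\end{theorem}

\begin{proof}
Part 1 follows from Theorem \ref{Tconvex}. For Part 2, put $D_0=0$ and $D_M=\infty$. Choose rational numbers $\theta_i\in(D_{i-1},D_i)$ and let $c_i=z_i-\theta_ig(r_i)$. The line $x\mapsto c_i+\theta_ix$ supports the convex polygonal line with vertices $(g(r_j),z_j)$ at its $i$-th vertex. Hence $\max_i\{c_i+\theta_ig(r_j)\}=z_j$ for every $j$, and Lemma \ref{Lconstr} applies.
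\end{proof}

\begin{remark}
Unbounded periods are necessary in Part 2, since $D_{M-1}\leq s$ by Theorem \ref{Tconvex}. Zero coefficients, on the other hand, do not affect the closure of the range. If $\epsilon>0$ is added to all the $\alpha_i(v)$ and $\beta_j(v)$, the new exponents decrease to $\gamma_r$ as $\epsilon\downarrow0$, because the infimum over $\epsilon$ commutes with the infimum in \eqref{gamma}.
\end{remark}

\section{Sharp conditions for stationarity and for higher-order moments}

Taking three orders in Theorem \ref{Trange} shows what two radii can say about a third criterion.

\begin{corollary}\label{Clyap}
Assume \textup{[G]} and let $c=-E\log\eta/\log E\eta^2$. Every $PGARCH$ model with $\rho_1>0$ satisfies
\begin{equation}\label{lyap}
\log\rho_1-c\log\frac{\rho_2}{\rho_1^2}\leq\gamma_L\leq\log\rho_1 .
\end{equation}
For any prescribed $\rho_1>0$ and $\rho_2>\rho_1^2$, every value of $\gamma_L$ strictly between these bounds occurs. In particular:
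\begin{description}
\item[1.] If $\rho_2\leq\rho_1^{2+1/c}$, there is no stationary solution.
\item[2.] If $\rho_1>1$ and $\rho_2>\rho_1^{2+1/c}$, some models with these radii have a stationary solution and others have none.
\end{description}
\end{corollary}

\begin{proof}
Apply Theorem \ref{Trange} with the orders $0,1,2$. By \eqref{ident},
\[
D_1=\frac{\log\rho_1-\gamma_L}{-E\log\eta},\qquad D_2=\frac{\log(\rho_2/\rho_1^2)}{\log E\eta^2},
\]
and \eqref{lyap} is the condition $0\leq D_1\leq D_2$. The lower bound in \eqref{lyap} is nonnegative exactly when $\rho_2\leq\rho_1^{2+1/c}$.
\end{proof}

\begin{example}
For Gaussian innovations, $c=(\gamma_E+\log2)/\log3=1.156\ldots$, and stationarity requires
\[
\rho_2>\rho_1^{\,2.864\ldots}
\]
for all $s$, $p$ and $q$. For $ARCH(1)$, where $\rho_1=\alpha_1$ and $\rho_2=3\alpha_1^2$, this is the exact condition $\alpha_1<2e^{\gamma_E}$ (see Nelson, 1990). Part 2 shows that no test based on $(\rho_1,\rho_2)$ alone can extend the sufficient condition $\rho_1<1$ of Bibi and Aknouche (2007) to any point with $\rho_1>1$.
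\end{example}

\begin{corollary}\label{Cmom}
Assume \textup{[G]} and $\rho_1>0$. For integers $1\leq l<m$, define the explicit quantity
\[
\Lambda(r)=\frac{\log\rho_l}{l}+\frac{g(r)-g(l)}{g(m)-g(l)}\left(\frac{\log\rho_m}{m}-\frac{\log\rho_l}{l}\right).
\]
\begin{description}
\item[1.] If $l<r<m$ and $\Lambda(r)<0$, there is a stationary solution with $E|x_t|^{2r}<\infty$ for all $t$.
\item[2.] If $r>m$ and $\Lambda(r)\geq0$, there is no such solution.
\item[3.] Both thresholds are optimal when $\rho_l^{1/l}<\rho_m^{1/m}$. If $l<r<m$ and $\Lambda(r)>0$, some model with the same $\rho_l$ and $\rho_m$ has no such solution. If $r>m$ and $\Lambda(r)<0$, some model with the same $\rho_l$ and $\rho_m$ has one.
\end{description}
\end{corollary}

\begin{proof}
By Theorem \ref{Tconvex}, $\gamma_r\leq\Lambda(r)$ for $l<r<m$, and $\gamma_r\geq\Lambda(r)$ for $r>m$. Parts 1 and 2 follow from Lemma \ref{Lmom}. When $\gamma_l<\gamma_m$, Theorem \ref{Trange} realizes every value $\gamma_r\in(\gamma_l,\Lambda(r))$ in the first case, and every value $\gamma_r>\Lambda(r)$ in the second. This proves Part 3.
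\end{proof}

\begin{example}
For Gaussian innovations, the bound $\gamma_r\geq\Lambda(r)$ based on $\rho_1$ and $\rho_2$ is the second inequality of \eqref{intro}. It begins with
\[
\frac{\rho_3}{\rho_1^3}\geq\left(\frac{\rho_2}{\rho_1^2}\right)^{2.464\ldots},\qquad
\frac{\rho_4}{\rho_1^4}\geq\left(\frac{\rho_2}{\rho_1^2}\right)^{4.236\ldots}.
\]
The exponent for $\rho_m$ is asymptotic to $m\log m/\log3$, whereas Lyapunov's inequality gives $m-1$. For instance, if $0<\rho_1\leq\rho_2<1$, then $\rho_4\geq\rho_1^{-0.236\ldots}>1$, so $Ex_t^8=\infty$ in some season. When $\rho_1=\rho_2<1$, Lyapunov's inequality excludes no moment at all.
\end{example}

\section{General innovations}

Without [G] we do not determine the best constant in \eqref{lyap}. Under a moment assumption we can still say exactly when a constant free of $s$, $p$ and $q$ exists. The proof uses a sequential coupling of the kind introduced by Marton (1996).

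\begin{theorem}\label{Tgeneral}
Suppose that $\eta$ is not constant and $E\{\eta^2\log^+\eta\}<\infty$. There is a finite $c$, depending only on the law of $\eta$, for which \eqref{lyap} holds in all $PGARCH$ models with $\rho_1>0$, if and only if $E\log\eta>-\infty$.
\end{theorem}

\begin{proof}
Necessity follows from Example \ref{Earch}, and the upper bound in \eqref{lyap} is $\gamma_0\leq\gamma_1$. Suppose that $E\log\eta>-\infty$. It is enough to prove
\begin{equation}\label{gen}
-E\log Z\leq c\log EZ^2
\end{equation}
for every multiaffine polynomial $Z=Z(\eta_1,\ldots,\eta_n)$ with nonnegative coefficients and mean one. Indeed, we can then apply \eqref{gen} to $Z_n/EZ_n$ and use \eqref{gamma}.

Let $\tP$ have density $Z$, and let $W_i=E\{Z\mid\eta_1,\ldots,\eta_i\}$. Then $W_i/W_{i-1}=1-u_i+u_i\eta_i$, where $u_i\in[0,1]$ is a function of the first $i-1$ variables. The chain rule for relative entropy, Pinsker's inequality and Jensen's inequality give
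\begin{equation}\label{pinsker}
\tfrac12(E|\eta-1|)^2\sum_i\tE u_i^2\leq\tE\log Z\leq\log EZ^2 .
\end{equation}
Let $\hat\eta_1,\ldots,\hat\eta_n$ be i.i.d. with the size-biased law $xP(\eta\in dx)$, and independent of the $\eta_i$. Using independent randomization, set successively $\xi_i=\hat\eta_i$ with probability $u_i=u_i(\xi_1,\ldots,\xi_{i-1})$, and $\xi_i=\eta_i$ otherwise. Then $\xi$ has the law of $(\eta_1,\ldots,\eta_n)$ under $\tP$. The function $F(v)=\log Z(e^{v_1},\ldots,e^{v_n})$ is convex and nondecreasing in each variable, so
\[
\log Z(\xi)-\log Z(\eta_1,\ldots,\eta_n)\leq\sum_i\partial_iF(\log\xi)\,\log^+(\xi_i/\eta_i).
\]
Given everything drawn in the first $i$ steps, the mean of $\partial_iF(\log\xi)$ is
\[
\xi_i\,\partial_i\log W_i(\xi_1,\ldots,\xi_i)=\frac{u_i\xi_i}{1-u_i+u_i\xi_i}\leq u_i\max(1,\xi_i).
\]
The $i$-th term vanishes unless $\hat\eta_i$ was selected, which has conditional probability $u_i$. Hence
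\[
\tE\log Z-E\log Z\leq c_1\sum_i\tE u_i^2,\qquad c_1=E\{\max(1,\hat\eta_1)\log^+(\hat\eta_1/\eta_1)\}<\infty .
\]
Since $\tE\log Z\geq0$, this and \eqref{pinsker} prove \eqref{gen} with $c=2c_1/(E|\eta-1|)^2$.
\end{proof}

\begin{remark}
Theorem \ref{Tgeneral} covers standardized Student innovations with $\nu>4$ degrees of freedom. The convexity in Theorem \ref{Tconvex} fails for them, so some restriction such as [G] is needed there. To see this, take the $GARCH(1,1)$ model with $\alpha_1=u$ and $\beta_1=1-u$. For $2\leq r<\nu/2$,
\[
u^{-2}\gamma_r=u^{-2}\log\|1+u(\eta-1)\|_r\longrightarrow\tfrac12(r-1)\operatorname{Var}\eta\qquad(u\downarrow0).
\]
Convexity for all $u$ would make $r$ a convex, strictly increasing function of $g(r)$. This is impossible, since $r$ stays bounded while $g(r)\to\infty$ as $r\uparrow\nu/2$.
\end{remark}

\section{Conclusion}

Under Condition [G], and in particular for Gaussian innovations, the Lyapunov exponent and the Kronecker spectral radii of a $PGARCH$ model with $\rho_1>0$ lie on one nondecreasing convex curve when they are plotted, as moment exponents, against those of $ARCH(1)$. Periodic models realize every finite, strictly increasing and strictly convex configuration. This fixes, up to boundary cases, what finitely many of the explicit criteria can reveal about stationarity and about the other moments when the period and the orders are unrestricted. For other innovation laws with the moment assumptions of Theorem \ref{Tgeneral} and $E\log\eta>-\infty$, the lower bound on $\gamma_L$ persists, but its best constant is left open.

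\end{document}
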